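# Random search under biased and drifting noise: the optimal order of the error exponent

Claude

*Autonomous unpublished manuscript*

**Abstract:** We seek the minimum of a bounded measurable function from observations whose averages have sub-Gaussian fluctuations, apart from a bias of size at most $b$ that may depend on the past. A learning rule is given which knows neither $b$, the noise level, nor the tolerance. For every $\varepsilon>2b$, at times $n$ in a set of density one, its decision misses the essential minimum by more than $\varepsilon$ with probability at most $\exp(-n^{1-2b/\varepsilon-o(1)})$. If the bias bound tends to zero, however slowly, this becomes $\exp(-n^{1-o(1)})$, and the average loss converges to the minimum almost surely. We also determine the minimax error exponent for coming within $\varepsilon$ of the $q$-quantile of the function. This is done up to factors depending only on $q$, for every sample size, every $b$, and every $\varepsilon$ not exceeding the noise scale. For fixed $b>0$ the exponent has order $n^{1-1/\lceil\varepsilon/2b\rceil}$. The order $n/\log^2n$ known for unbiased observations survives if and only if $b=O(1/\log n)$.

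*AMS Subject Classifications:* 62L05, 62C20, 62G35.

*Key words:* Automatic learning; random search; infinite-armed bandits; bias; error exponents.

## 1. Background and intentions

A learning program seldom measures exactly the quantity it is meant to minimize. In the blackjack study of Yakowitz and Kollier (1992), a decision at one state is judged by returns that depend on decisions still being learned at other states. The measurements are therefore dependent, and their means drift.

The main theorem of that study concerns random search with bounded, unbiased noise. It shows that the average loss converges almost surely to the minimum. It also bounds the probability that the point resampled at time $n$ is more than $\varepsilon$ from optimal, and under the sampling conditions imposed there the exponent in this bound is $o(\sqrt n)$. A subsequent proposition extends convergence to finitely dependent noise and vanishing drift.

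For independent, unbiased observations much more is now known. Grossman and Moshkovitz (2016) proposed a method with error probability $\exp(-cn/\log^2n)$. Gong and Sellke (2023) proved this rate for Bernoulli outcomes, showed it to be optimal, and found the constant. Faster rates hold when the best value is separated from the others by a gap (de Heide et al. (2021)). Zhao et al. (2023) treat all tolerances at once for finitely many decisions, and Zhou and Spall (2026) give almost sure rates for random search with centered i.i.d. noise.

Bias has been studied for finitely many decisions by Altschuler et al. (2019). There its effect is to shrink each gap by twice the bias. We shall see that with infinitely many decisions it changes the power of $n$ in the exponent. The nearest phenomenon known to us occurs in selection by imprecise comparisons, where the number of comparisons is traded against an error of several times the imprecision (Ajtai et al. (2016)).

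Several of our devices are borrowed. Testing in geometrically growing stages against a moving threshold is due to Grossman and Moshkovitz. From Gong and Sellke come the use of a supermartingale to control wasted observations, and the idea of proving a lower bound by making each decision appear to deteriorate. Running searches of many sizes is familiar from Li et al. (2018) and Zhao et al. (2023).

We have two aims. Section 2 strengthens the theorem of Yakowitz and Kollier, raising the exponent from $o(\sqrt n)$ to $n^{1-o(1)}$ while allowing dependence and arbitrarily slowly vanishing bias. Section 3 finds the order of the minimax exponent as a function of the bias. Section 4 compares the results.

## 2. Automatic learning under bias

### 2.1. A statistical framework

Let $D$ be a Borel set in a Euclidean space, $p$ a probability density on $D$, and $f$ an unknown bounded measurable function on $D$. Write $T$ for a point drawn from $p$, and $f_{\min}$ for the essential infimum of $f(T)$. Points drawn from $p$ are always independent of the past. At time $t$ a rule chooses $X(t)\in D$ and observes

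$$Y(t)=f(X(t))+W(t). \tag{2.1}$$

Let $\mathcal F_t$ be the history up to and including the choice of $X(t)$, but not $Y(t)$.

A *batch* of size $k$ at time $t$ consists of $k$ consecutive observations at $X(t)$ to which the rule is committed at time $t$. Our only assumption on the noise is that there are $\sigma>0$ and a nonincreasing deterministic sequence $b(t)\ge0$ such that the average $\bar y$ of any batch satisfies

$$P\big[\,|\bar y-f(X(t))|>b(t)+u\mid\mathcal F_t\big]\le2\exp\Big(-\frac{ku^2}{2\sigma^2}\Big),\qquad u>0. \tag{2.2}$$

Neither $\sigma$ nor $b(\cdot)$ is known to the learning rule.

### 2.2. An algorithm for biased observations

#### 2.2.1. The components

(i) Integers $1=n_1<n_2<\cdots$ mark the beginnings of *epochs*. Epoch $i$ has an integer search budget $N_i$, with $1\le N_i\le n_{i+1}-n_i$.

(ii) $\delta_1,\delta_2,\dots$ is a fixed enumeration of the positive rationals.

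(iii) A *race* has integer parameters $K,k\ge1$, $\rho\ge2$, $R\ge0$, and an allowance $d>0$. For $0\le j\le R$, *stage* $j$ at a point is a fresh batch of size $k\rho^j$, with average $\bar y_j$. The *score* of a point is the maximum of $\bar y_j-jd$ over its completed stages. The race runs as follows.

- Draw $K$ points from $p$ and perform stage 0 at each.
- Select a point of least score, giving preference in a tie to the point observed last.
- If the selected point has completed stage $R$, it wins and the race is finished. Otherwise perform its next stage and select again.

#### 2.2.2. The iterative step

In epoch $i$, put $N=N_i$ and $\ell=\lceil\log_2N\rceil$. If $N=1$ or $N<\ell^4$, draw $Z_i$ from $p$ and go to Step 4.

1. For $\nu=1,\dots,\ell$, run *track* $\nu$. This is a succession of races with $K=1,2,4,\dots$ and
$$k=\ell^2,\qquad\rho=2,\qquad R=\lfloor\log_2(N/\ell^4)\rfloor,\qquad d=\delta_\nu/\ell .$$
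The track is cut off when a requested batch would bring its total above $2^{-\nu}N$ observations. If no track finishes a race, draw $Z_i$ from $p$ and go to Step 4.

2. For each $s$ such that some race with $K=2^s$ was finished, take the finished race of that size with least allowance. Denote its allowance, winner and winning score by $d_s$, $z_s$ and $a_s$. Each track finishes its races in order, so $d_0\le d_1\le\cdots$.

3. Set $Z_i=z_{s^*}$, where $s^*$ minimizes
$$a_s+\sum_{j=1}^s(d_s-d_j). \tag{2.3}$$

4. Use the decision $Z_i$ for the rest of the epoch.

The first $N_i$ times of epoch $i$ are *search times*, and the others are *resample times*. Both sets are deterministic.

### 2.3. Examples of admissible noise

*Drift.* Suppose $W(t)=B(t)+\xi(t)$, where $B(t)$ is $\mathcal F_t$-measurable, $|B(t)|\le b(t)$, and $E[e^{\lambda\xi(t)}\mid\mathcal F_t]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. Then (2.2) is Chernoff's bound. With $b\equiv0$ this includes the model of Yakowitz and Kollier, under their standing assumption that the noise depends on the past only through the current decision. It also includes their time-varying objective $f(x;t)$ whenever $|f(x;t)-f(x)|\le b(t)$.

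*Dependence.* Suppose $|W(t)|\le H$ and, for some integer $w\ge1$, every batch of size $w$ at time $t$ satisfies
$$|E[W(t+w-1)\mid\mathcal F_t]|\le b(t).$$
Then (2.2) holds with $\sigma^2=4wH^2$. This allows finitely dependent or uniformly mixing noise together with drift.

To verify it, we may assume $u<H$ and $ku\ge2wH$, since otherwise (2.2) is trivial. The first $w-1$ terms of the batch sum contribute at most $ku/2$. From each remaining term $W(j)$ subtract $E[W(j)\mid\mathcal F_{j-w+1}]$, which has modulus at most $b(t)$. The centered terms form a martingale difference sequence in each residue class modulo $w$. By the lemma of Hoeffding (1963) and Hölder's inequality, their sum has moment generating function at most $\exp(\lambda^2wkH^2/2)$. It therefore exceeds $ku/2$ in modulus with probability at most $2\exp(-ku^2/8wH^2)$.

### 2.4. A convergence theorem

**Theorem 1.** *Assume (2.2), and use the rule of Section 2.2.*

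(a) *Let $0<\delta<\varepsilon$ and $0<q\le P[f(T)\le f_{\min}+(\varepsilon-\delta)/4]$. There are $c>0$ and $N^*$, depending only on $\delta,\varepsilon,q,\sigma$, with the following property. If $N=N_i\ge N^*$ and $b=b(n_i)<\delta/2$, then at every resample time $n$ of epoch $i$,*

$$P[f(X(n))>f_{\min}+\varepsilon]\le(\log_2N+3)\exp\Big(-c\,\frac{N^{1-2b/\delta}}{\log^2N}\Big). \tag{2.4}$$

(b) *Suppose $N_i\ge i$ for large $i$ and $(N_1+\cdots+N_i)/n_i\to0$. Put $b_\infty=\lim b(t)$. Then almost surely*

$$\limsup_n\Big|\frac1n\sum_{t=1}^nf(X(t))-f_{\min}\Big|\le2b_\infty,\qquad\limsup_n\Big|\frac1n\sum_{t=1}^nW(t)\Big|\le b_\infty. \tag{2.5}$$

*In particular, if $b_\infty=0$, the averages of $f(X(t))$ and of $Y(t)$ both converge to $f_{\min}$ almost surely.*

The choice $n_i=2^{i-1}$, $N_i=\lceil n_i/i\rceil$ satisfies the conditions of (b), and gives $N\ge n/(2\log_22n)$. Since $\delta<\varepsilon$ is arbitrary, this one rule achieves, at resample times,

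$$P[f(X(n))>f_{\min}+\varepsilon]\le\exp\big(-n^{1-2b_\infty/\varepsilon-o(1)}\big)\quad\text{for every }\varepsilon>2b_\infty. \tag{2.6}$$

The proof uses two lemmas about races, which may be cut off before any batch. In both, $b$ bounds $b(t)$ at the times concerned. Given $u>0$, put $\theta=u^2/4\sigma^2$, and call a batch *$u$-wild* if its average differs from the function value by more than $b+u$.

**Lemma 1.** *Consider at most $G$ points, each designated before it is observed, in races with common $k$ and $\rho$. Let $\Omega$ be the total size of the $u$-wild batches at these points. Then for $x\ge0$, conditionally on the history before the first of these points is observed,*
$$P\big[\theta\Omega>x+2G/(\theta k)\big]\le e^{-x}.$$

**Proof.** Let $I$ indicate that a batch of size $k'$ is wild. By (2.2), the conditional expectation of $e^{\theta k'I}$ at the start of the batch is at most $1+2e^{-\theta k'}\le\exp(1/\theta k')$. Hence the product of $\exp(\theta k'I-1/\theta k')$ over the designated batches has expectation at most one. The sum of $1/\theta k'$ over the stages of one point is at most $2/\theta k$. Markov's inequality gives the result. □

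**Lemma 2.** (a) *If $\theta k\ge3$ and $P[f(T)\le v]\ge q$, then the probability that a race finishes with winning score above $v+b+u$ is at most $e^{-qK/2}$.*

(b) *Let $h\ge1$ be an integer with $hd\ge2b+2u$, and let $\Omega$ be the total size of the $u$-wild batches of a race. Whenever a batch is requested, the observations used so far and those requested number at most*

$$2Kk\rho^{h-1}+2\rho^h\Omega+2k\rho^R. \tag{2.7}$$

**Proof.** (a) Condition on the $K$ points, and let $G$ of them have $f\le v$. If $G\ge1$, apply Lemma 1 to these with $x=G$. With probability at least $1-e^{-G}$, the number of them having a wild batch is at most
$$\Omega/k\le G/3+2G/9<G.$$
Some point then has score at most $v+b+u$ throughout, and the winner's score is no greater. The exceptional probability is at most $Ee^{-G}\le(1-q(1-e^{-1}))^K\le e^{-qK/2}$.

(b) During stage 0 the count is at most $Kk$. Afterwards the selected point accounts for at most $2k\rho^R$ observations. Consider any other point, with last completed stage $j$. It accounts for at most $2k\rho^j$ observations, which is at most $2k\rho^{h-1}$ if $j<h$.

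If $j\ge h$, then stage $j$ strictly raised the point's score, for otherwise it would have been selected again at once. Thus
$$\bar y_j-\bar y_{j-h}>hd\ge2b+2u.$$
One of these two batches is therefore wild, and $2k\rho^j$ is at most $2\rho^h$ times its size. Summing over the points gives (2.7). □

**Proof of Theorem 1.** (a) We first record the purpose of (2.3). Put $F(s)=d_1+\cdots+d_s$. Since the $d_j$ are nondecreasing, $F(s)-F(s^*)\ge(s-s^*)d_{s^*}$, whether $s$ is above or below $s^*$. The definition of $s^*$ gives $a_s+sd_s-F(s)\ge a_{s^*}+s^*d_{s^*}-F(s^*)$. Consequently, for every $s$ occurring in Step 2,

$$a_{s^*}+sd_{s^*}\le a_s+sd_s. \tag{2.8}$$

Put $\eta=(\varepsilon-\delta)/4$. Fix the least $\nu$ with $\delta<\delta_\nu<\delta+\eta$, and let $\beta=2b/\delta_\nu<1$. We take $N$ large in terms of $\delta,\varepsilon,\sigma$; in particular $\nu\le\ell$ and $N\ge\ell^4$.

*Track $\nu$ finishes a large race.* In this track take $u=d/2$ and $h=\lceil2b/d\rceil+1$. Then
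$$hd\ge2b+2u,\qquad\theta k=\delta_\nu^2/16\sigma^2,\qquad2^h\le4\cdot2^{\beta\ell}\le8N^\beta .$$
For fixed $s\le\ell$, the races with $K\le2^s$ have fewer than $2^{s+1}$ points in all. By Lemma 1 with $x=2^s$, outside an event of probability $\exp(-2^s)$ their wild batches have total size at most a constant times $2^s\ell^2$. By (2.7), these races then request at most
$$C_12^s\ell^2N^\beta+2(\ell+1)N/\ell^2 \tag{2.9}$$
observations, where $C_1$ depends only on $\delta_\nu$ and $\sigma$.

Define
$$\lambda=\min\{1/2,\ 2^{-\nu-1}/C_1\}\,N^{1-\beta}/\ell^2,\qquad c_1=\min\{q/4,\ \eta^2/8\sigma^2\}.$$
We shall bound the error probability by $(\ell+2)e^{-c_1\lambda}$, which implies (2.4). The bound is trivial if $\lambda<1$. Otherwise fix $s\ge0$ with $\lambda/2<2^s\le\lambda$. For large $N$, (2.9) is at most $2^{-\nu}N$. So outside the event above, the track finishes its race of size $2^s$, and $d_s\le\delta_\nu/\ell$. Since $s\le(1-\beta)\ell$, we then have
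$$sd_s\le\delta_\nu-2b. \tag{2.10}$$

*The winning score is small.* Apply Lemma 2(a), with $u=\eta$ and $v=f_{\min}+\eta$, to the race of size $2^s$ in each track. Its hypothesis holds for large $N$, because $k=\ell^2$. Outside a further event of probability $\ell\exp(-q2^s/2)$,
$$a_s\le f_{\min}+b+2\eta. \tag{2.11}$$

*One stage is reliable at every point.* Put $j=\min(s,R)$. Since $\ell^22^R\ge N/2\ell^2\ge2^s$, a stage-$j$ batch has size at least $\max(\ell^2,2^s)$. There are at most $N$ such batches. The probability that any is $\eta$-wild is therefore at most
$$2N\exp\big(-\eta^2(\ell^2+2^s)/4\sigma^2\big)\le\exp(-\eta^22^s/4\sigma^2)$$
for large $N$.

Outside these three events, the stage-$j$ average at $Z_i$ and (2.8), (2.10), (2.11) give
$$f(Z_i)\le a_{s^*}+jd_{s^*}+b+\eta\le a_s+sd_s+b+\eta\le f_{\min}+\delta_\nu+3\eta\le f_{\min}+\varepsilon .$$
The three probabilities sum to at most $(\ell+2)e^{-c_1\lambda}$.

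(b) Given $\varepsilon>2b_\infty$, choose $\delta\in(2b_\infty,\varepsilon)$. The bound just proved for $Z_i$ is at most $N_i^{-2}\le i^{-2}$ for large $i$. By the Borel–Cantelli lemma, $\limsup f(Z_i)\le f_{\min}+2b_\infty$ almost surely. The search times have density zero and $f$ is bounded. Also $f(X(t))\ge f_{\min}$ almost surely, since every point used was drawn from $p$. This proves the first part of (2.5).

By (2.2) with $k=1$, the conditional second moments of $W(t)$ are uniformly bounded. Apply the martingale strong law to $|W(t)|-E[|W(t)|\mid\mathcal F_t]$ at search times. It shows that these times contribute $o(n)$ to $\sum_{t\le n}W(t)$.

The first $k$ resample observations of epoch $i$ form a batch. For $\zeta>0$, their noise sum exceeds $k(b(n_i)+\zeta)+N_i$ in modulus with probability at most
$$2\exp(-\zeta^2k/2\sigma^2-\zeta N_i/\sigma^2).$$
This is summable over $k$ and $i$, so almost surely there are only finitely many exceptions. Summing over epochs bounds the second limit superior in (2.5) by $b_\infty+\zeta$. Now let $\zeta\downarrow0$. □

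**Remark.** Call $t$ a mistake if $f(X(t))>f_{\min}+\varepsilon$. Yakowitz and Kollier conjectured that for infinite $D$ the order $\log^2n$ for the expected number of mistakes cannot be improved. Take $0<a<1$, $n_i=2^{2^i}$ for $i\ge2$, and $N_i=\lceil2^{(1+a)i}\rceil$. If $b_\infty=0$, then (2.4) is eventually below $1/n_{i+1}$, so each late epoch contributes at most $N_i+1$ expected mistakes. The total is $O((\log n)^{1+a})$ for every $\varepsilon>0$. The conjectured order can thus be beaten even under vanishing drift. For countably many decisions, nearly logarithmic learning loss was obtained earlier by Lai and Yakowitz (1995).

## 3. The price of bias

### 3.1. The minimax problem

Fix $0<q<1$, $b\ge0$ and $0<\varepsilon\le\sigma$. A *problem* is a bounded measurable $f$ together with an observation mechanism that satisfies (2.2), with $b(t)\equiv b$, under every rule. Let $f_q$ be the least $v$ with $P[f(T)\le v]\ge q$. A quantile is the natural target for a uniform bound, since nearly optimal points can be arbitrarily rare.

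We now admit every randomized sequential rule that takes at most $n$ observations, anywhere in $D$, and then names a point $Z$. The rule may know $n,q,b,\sigma,\varepsilon$. Define
$$e_n=\inf_{\text{rules}}\ \sup_{\text{problems}}P[f(Z)>f_q+\varepsilon]$$
and

$$\Lambda=\max\Bigg\{1,\ \max_{r=1,2,\dots}\Big[\frac n{\sigma^2}\Big(\frac\varepsilon r-2b\Big)_+^2\Big]^{r/(r+1)}\Bigg\}. \tag{3.1}$$

### 3.2. The optimal exponent

**Theorem 2.** *There is a constant $C_q$, depending only on $q$, such that for all $n\ge1$, $b\ge0$ and $0<\varepsilon\le\sigma$,*

$$\exp(-C_q\Lambda)\le e_n\le3\exp(-q\Lambda/2560). \tag{3.2}$$

*The lower bound already holds for problems in which $f_q=f_{\min}$ and the noise is i.i.d. normal plus a bias determined by the decisions made so far.*

By scaling, we take $\sigma=1$ in the proof. Write $\gamma_r=(\varepsilon/r-2b)_+$.

**Proof of the upper bound.** The bound is trivial if $\Lambda<1280$. Otherwise let $r$ attain the maximum in (3.1) and put $\gamma=\gamma_r\le1$, so that $n\gamma^2=\Lambda^{1+1/r}$. Set $u=\gamma/2$ and $\theta=\gamma^2/16$. Run one race with
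$$K=\lfloor\Lambda/640\rfloor,\qquad\rho=\lceil K^{1/r}\rceil,\qquad k=\rho\lceil3/\theta\rceil,\qquad d=\varepsilon/r=2b+2u,$$
and with $R$ the least nonnegative integer such that $\rho^{R+1}\ge K$. Name the winner, or any point if the race would exceed $n$ observations. Note that $R+1\le r$, $\rho^R<K$ and $k\le4\rho/\theta$.

By Lemma 1, $\theta\Omega\le2K$ with probability at least $1-e^{-K}$. Then (2.7), with $h=1$, is at most
$$20K\rho/\theta\le640K^{1+1/r}/\gamma^2\le n,$$
and the race finishes. By Lemma 2(a), the winning score exceeds $f_q+b+u$ with probability at most $e^{-qK/2}$. A stage-$R$ batch has size at least $3K/\theta$, so the probability that any such batch is $u$-wild is at most $2Ke^{-6K}\le e^{-K}$. Outside these events,
$$f(Z)\le(f_q+b+u)+Rd+(b+u)=f_q+(R+1)d\le f_q+\varepsilon .$$
Since $K\ge\Lambda/1280$, the upper bound follows. □

For the lower bound we make every point appear to deteriorate as it is sampled. The next lemma supplies the schedule.

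**Lemma 3.** *Let $m=\lfloor\log_2\Lambda\rfloor+1$. There are a positive nondecreasing function $\psi$ and numbers $0=v_0\le v_1\le\cdots\le v_m$ such that*

$$v_m>\varepsilon,\qquad v_j-v_i\le2b+\psi(j-i)\quad(i<j), \tag{3.3}$$

*and, with a universal constant $C$,*

$$S:=\sum_{t=1}^\infty2^{-t/2}\psi(t)\le C\sqrt{\Lambda/n}. \tag{3.4}$$

**Proof.** Put $A=\sqrt{\Lambda/n}$. By (3.1), $n\gamma_r^2\le\Lambda^{1+1/r}$, and so $\gamma_r\le A2^{m/2r}$ for every $r\ge1$. Let $r_0$ be the largest $r$ with $\gamma_r\ge\varepsilon/m$, or $0$ if there is none. For real $t$ define
$$\phi_0=0,\qquad\phi_r(t)=\gamma_r\,(t-m/r+2)_+,\qquad\psi=A+\phi_{r_0}+\phi_{r_0+1}.$$
The function $\psi$ is positive, nondecreasing and convex. The sum $\sum_{t\ge1}2^{-t/2}(t-a+2)_+$ is at most a universal constant times $2^{-a/2}$ for all real $a$. This gives (3.4).

We claim that $\psi(m/r)>\gamma_r$ for every $r\ge1$. This is clear if $\gamma_r=0$. If $r\le r_0$, then
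$$\gamma_r=\gamma_{r_0}+\frac\varepsilon m\Big(\frac mr-\frac m{r_0}\Big)\le\phi_{r_0}(m/r).$$
If $r>r_0$ and $\gamma_r>0$, then $\varepsilon/r>2b>\varepsilon/(r_0+1)-\varepsilon/m$. Hence $m/r>m/(r_0+1)-1$, and $\phi_{r_0+1}(m/r)\ge\gamma_{r_0+1}\ge\gamma_r$. As $A>0$, the claim follows.

For $j\ge1$, let $v_j$ be the minimum of $\sum_i(2b+\psi(t_i))$ over all ways of writing $j$ as a sum of positive integers $t_i$. Reducing a part by one, or deleting a part equal to one, shows that $v_{j-1}\le v_j$. Appending the part $j-i$ to a decomposition of $i$ gives the second inequality in (3.3). Finally, by convexity, a decomposition of $m$ into $r$ parts costs at least $r(2b+\psi(m/r))>r(2b+\gamma_r)\ge\varepsilon$. □

**Proof of the lower bound.** Fix a rule. Since $p$ is a density, we can partition $D$ into any finite number of cells of equal probability. The *level* of the $i$th observation in a cell is the least integer $g\ge0$ with $i\le n2^{g-m}$. Thus $g\le m$.

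*The problems.* Under a reference law $Q$, an observation of level $g$ equals $v_g+b+\xi$, where the $\xi$'s are independent standard normal variables.

A genuine problem is obtained by giving each cell a label $j\in\{0,\dots,m\}$ and setting $f=v_j$ on it. An observation of level $g$ in this cell is normal with variance one, and its mean is the point of $[v_j-b,v_j+b]$ nearest to $v_g+b$. Condition (2.2) holds by Section 2.3. For $g\le j$, this mean exceeds the reference mean by
$$\Delta_{jg}=(v_j-v_g-2b)_+ .$$
We have $\Delta_{jj}=0$, and $\Delta_{jg}\le\psi(j-g)$ for $g<j$ by (3.3).

Choose the labels independently, with probabilities $\pi_j=(1-q)2^{-j-1}$ for $1\le j\le m$. The remaining probability $\pi_0$ exceeds $(1+q)/2$. Let $\bar P$ be the probability, averaged over the labels, that the cell $\hat\kappa$ containing $Z$ has label $m$. Let $L_{\kappa j}$ be the likelihood ratio, against $Q$, of the observations in cell $\kappa$ when its label is $j$. Then

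$$\bar P=E_Q\Big[\pi_mL_{\hat\kappa m}\prod_{\kappa\ne\hat\kappa}\sum_j\pi_jL_{\kappa j}\Big]. \tag{3.5}$$

*Reduction to expectations.* Define $M_{\kappa j}=\sum\Delta_{jg}\xi$ and $V_{\kappa j}=\sum\Delta_{jg}^2$. Both sums run over the observations in $\kappa$ whose level $g$ is at most $j$. If the cell has no observation of higher level, then $\log L_{\kappa j}=M_{\kappa j}-V_{\kappa j}/2$. Both sums vanish for $j=0$. Since $M_{\kappa j}$ is a martingale transform, for $j\ge1$ we have

$$E_QM_{\kappa j}=0,\qquad\sum_\kappa E_QM_{\kappa j}^2=\sum_\kappa E_QV_{\kappa j}\le n\psi(j)^2. \tag{3.6}$$

Call a cell *marked* if it is $\hat\kappa$ or has an observation of positive level. Put $j(\hat\kappa)=m$. For any other marked cell, let $j(\kappa)$ be its highest level. Such a cell has more than $n2^{j(\kappa)-m-1}$ observations. Counting $\hat\kappa$ as well, there are at most $2^{m-j+1}$ marked cells with $j(\kappa)=j$, and at most $2^{m+1}$ in all.

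In (3.5), keep only the term $j(\kappa)$ for each marked cell. Apply Jensen's inequality to the sum for each unmarked cell, and then to the expectation. This gives

$$\log\bar P\ge E_Q\sum_{\text{marked}}\Big(\log\pi_{j(\kappa)}+M_{\kappa j(\kappa)}-\tfrac12V_{\kappa j(\kappa)}\Big)+E_Q\sum_{\text{unmarked}}\sum_j\pi_j\Big(M_{\kappa j}-\tfrac12V_{\kappa j}\Big). \tag{3.7}$$

*Estimating the terms.* The terms $-\log\pi_{j(\kappa)}$ sum to at most
$$\sum_{j\ge1}2^{m-j+1}\log\frac{2^{j+1}}{1-q}=C_q'2^m,$$
where $C_q'$ depends only on $q$.

A cell has at most $n2^{g-m}$ observations of level $g$, so $V_{\kappa j}\le n2^{j-m}S^2$. The numbers $n2^{j(\kappa)-m}$ sum to at most $3n$ over the marked cells. For the unmarked cells, use (3.6) and $\pi_j\le2^{-j}$. Together, the $V$ terms of (3.7) contribute at least $-2nS^2$.

For any random set of at most $U$ cells, (3.6) and the Cauchy–Schwarz inequality give
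$$E_Q\sum_{\kappa\text{ in the set}}|M_{\kappa j}|\le\sqrt{Un}\,\psi(j).$$
Hence the marked $M$ terms contribute at least
$$-\sum_{j\ge1}\sqrt{2^{m-j+1}n}\,\psi(j)=-\sqrt{2^{m+1}n}\,S .$$
By (3.6), the expected sum of $M_{\kappa j}$ over unmarked cells is the negative of that over marked cells. So the unmarked $M$ terms contribute at least $-\sum_{j=1}^m\pi_j\sqrt{2^{m+1}n}\,\psi(j)\ge-\sqrt{2^{m+1}n}\,S$.

Since $2^m\le2\Lambda$, these estimates and (3.4) give $\bar P\ge\exp(-C_q''\Lambda)$, whatever the number of cells.

As that number grows, the probability that less than a fraction $q$ of the cells have label $0$ tends to zero. Thus some labeling has $f_q=f_{\min}=0$ and $P[f(Z)=v_m]\ge\frac12\exp(-C_q''\Lambda)$. Since $v_m>\varepsilon$ and $\Lambda\ge1$, the proof is complete. □

### 3.3. Two tolerances at once

The rule in Theorem 2 is tuned to $\varepsilon$, and this cannot be avoided. Let $0<9b/2\le\sigma$ and $q=1/5$. By (3.1), the optimal exponents at $\varepsilon=5b/2$ and $\varepsilon=9b/2$ have orders $n^{1/2}$ and $n^{2/3}$. No rule attains both.

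**Proposition.** *Fix $b,\sigma>0$. There is a constant $C$ such that, for all large $n$ and every rule with $n$ observations, some problem with $P[f(T)=f_{\min}]\ge1/5$ satisfies*
$$P[f(Z)\ge f_{\min}+3b]\ge e^{-Cn^{2/5}\log n}\quad\text{or}\quad P[f(Z)\ge f_{\min}+5b]\ge e^{-Cn^{3/5}\log n}.$$

**Proof.** Split $D$ into sets $D_1,D_2$ of probability $1/2$, and each of these into many cells of equal probability. Under the reference law $Q$, observations are normal with variance $\sigma^2$. In a cell of $D_1$ the mean is $2b$ for the first $\lfloor n^{3/5}\rfloor$ observations and $4b$ afterwards. In a cell of $D_2$ it is $b$ for the first $\lfloor n^{2/5}\rfloor$ observations and $3b$ afterwards. As before, a genuine problem uses the mean nearest to the reference mean among those within $b$ of the cell's value. We choose the values independently and use the factorization (3.5).

Suppose $Q[Z\in D_2]\ge1/2$. Give cells of $D_1$ the value $b$ or $3b$ with equal probabilities. Give cells of $D_2$ the value $4b$ with probability $1/n$, and $2b$ otherwise. The factors in the averaged probability that $f(Z)=4b$ are as follows.

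- A cell of $D_1$ with at most $n^{3/5}$ observations contributes $1$. The others number at most $n^{2/5}$, and each contributes at least $1/2$.
- A cell of $D_2$ not containing $Z$ contributes $1$ if unobserved. At most $n$ are observed, and each of these contributes at least $1-1/n$.
- The cell of $Z$ contributes $1/n$ times a likelihood ratio involving at most $n^{2/5}$ observations, each with mean shifted by $2b$.

With $Q$-probability tending to one, all $n$ normal errors are at most $\log n$ in modulus. The averaged probability is therefore at least $\exp(-Cn^{2/5}\log n)$. As the number of cells grows, the fraction having the least value $b$ tends to $1/4$ in probability. The first alternative follows, after enlarging $C$.

Otherwise $Q[Z\in D_1]\ge1/2$. Give cells of $D_2$ the value $0$ or $2b$ with equal probabilities. Give cells of $D_1$ the value $5b$ with probability $1/n$, and $3b$ otherwise. The same argument, with the two sets and the two powers of $n$ interchanged, gives the second alternative. □

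## 4. Comparison of the results

In this section $q$, $\sigma$ and $\varepsilon\le\sigma$ are fixed.

*Persistent bias.* For fixed $b>0$ and $\varepsilon>2b$, the largest $r$ with $\varepsilon/r>2b$ is $\lceil\varepsilon/2b\rceil-1$. Theorem 2 gives
$$-\log e_n\asymp n^{1-1/\lceil\varepsilon/2b\rceil}.$$
For $\varepsilon\le2b$, the error probability $e_n$ stays bounded away from zero. Table 1 compares the optimal power with that guaranteed by (2.6).

**Table 1.** Power of $n$ in the error exponent

| $\varepsilon/2b$ | 1.5 | 2 | 2.5 | 3 | 4 | 10 |
|---|---|---|---|---|---|---|
| Untuned rule, up to $o(1)$ | 1/3 | 1/2 | 3/5 | 2/3 | 3/4 | 9/10 |
| Minimax | 1/2 | 1/2 | 2/3 | 2/3 | 3/4 | 9/10 |

The untuned rule has the optimal power whenever $\varepsilon/2b$ is an integer, and its guarantee is smaller at other ratios. The Proposition shows that some loss is unavoidable. We have not determined the full set of powers that can be attained simultaneously.

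*Vanishing bias.* Now let $b$ depend on $n$. If $\Lambda>1$, the maximizing $r$ and $\gamma=\gamma_r$ satisfy $\Lambda^{1+(2b+\gamma)/\varepsilon}=n\gamma^2/\sigma^2$. Since $\gamma^2\Lambda^{-\gamma/\varepsilon}\le\varepsilon^2/\log^2\Lambda$, we obtain
$$\Lambda^{1+2b/\varepsilon}\log^2\Lambda\le n\varepsilon^2/\sigma^2 .$$
Thus $\Lambda=O(n/\log^2n)$ always, and $\Lambda\asymp n/\log^2n$ forces $b=O(1/\log n)$. Conversely, if $b=O(1/\log n)$, take $r=\lceil a\log n\rceil$ in (3.1), with $a>0$ so small that eventually $2br\le\varepsilon/2$. This gives $\Lambda\asymp n/\log^2n$.

The order found by Gong and Sellke therefore persists exactly when $b=O(1/\log n)$. In that range, (2.4) with $n_i=2^{i-1}$ and $N_i=\lceil n_i/2\rceil$ also gives this order, although Theorem 1(b) does not apply to that schedule. We do not recover their sharp constant for unbiased Bernoulli observations.

## References

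Ajtai, M., V. Feldman, A. Hassidim and J. Nelson (2016). Sorting and selection with imprecise comparisons. *ACM Trans. Algorithms* **12**(2). arXiv:1501.02911.

Altschuler, J., V.-E. Brunel and A. Malek (2019). Best arm identification for contaminated bandits. *J. Mach. Learn. Res.* **20**. arXiv:1802.09514.

de Heide, R., J. Cheshire, P. Ménard and A. Carpentier (2021). Bandits with many optimal arms. *Adv. Neural Inform. Process. Systems* **34**.

Gong, X.-Y. and M. Sellke (2023). Asymptotically optimal pure exploration for infinite-armed bandits. arXiv:2306.01995.

Grossman, O. and D. Moshkovitz (2016). Amplification and derandomization without slowdown. *Proc. 57th IEEE Symp. Foundations of Computer Science*. arXiv:1509.08123.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

Lai, T.L. and S. Yakowitz (1995). Machine learning and nonparametric bandit theory. *IEEE Trans. Automat. Control* **40**, 1199–1209.

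Li, L., K. Jamieson, G. DeSalvo, A. Rostamizadeh and A. Talwalkar (2018). Hyperband: a novel bandit-based approach to hyperparameter optimization. *J. Mach. Learn. Res.* **18**.

Yakowitz, S. and M. Kollier (1992). Machine learning for optimal blackjack counting strategies. *J. Statist. Plann. Inference* **33**, 295–309.

Zhao, Y., C.J. Stephens, C. Szepesvári and K.-S. Jun (2023). Revisiting simple regret: fast rates for returning a good arm. *Proc. 40th Internat. Conf. Machine Learning*. arXiv:2210.16913.

Zhou, Z. and J.C. Spall (2026). Blind random search with noisy measurements: almost sure convergence and convergence rates. arXiv:2610.33302.
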